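# How Many Defensive Samples Does Trajectory Reuse Need? The Balance Heuristic under Arbitrary Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple importance sampling lets a policy search algorithm reuse all its trajectories, and the effective sample size (ESS) tells it how many new ones to collect. The usual justification assumes proposals fixed in advance, whereas a learner computes them from the trajectories it reuses. We analyze the unmodified balance heuristic when the proposals are chosen from a finite class by an arbitrary adaptive rule. A single estimate can be entirely wrong at any ESS. Nevertheless, the *cumulative* error matches the classical ESS prediction up to logarithmic factors, with no overlap, moment or smoothness assumption. We then determine the cost of reuse. If the trajectory densities have an envelope of mass $C$, then $\widetilde O(C/\epsilon^2)$ trajectories give average error $\epsilon$ over any number of iterations. Accuracy at *every* iteration costs $\widetilde\Theta(C/\epsilon^3)$, where the lower bound covers all estimators and all batch-size rules. Source tasks reduce $C$ to the mass that they leave uncovered.

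## 1. Introduction

Policy search methods need many trajectories, and most of them discard each batch after one update. Tirinzoni et al. (2019) proposed to keep everything. Their algorithm pools trajectories from source tasks and past iterations, weights them by the balance heuristic (Veach & Guibas, 1995), and draws just enough *defensive* samples from the current policy to keep the ESS above a threshold.

Their convergence proof uses the unbiasedness of each estimate given the current parameter, a property that reuse destroys. The current policy depends on the old trajectories. Moreover, the denominator of the weight of an old trajectory contains every later policy. A union bound over all possible denominators costs a term linear in the number of iterations, which cancels the gain. Montenegro et al. (2026a) call this second effect *cross-time bias*. They note the difficulty of controlling it and design a different estimator to avoid it.

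Two questions therefore remain. Does the ESS still measure accuracy when the proposals depend on the data? How many defensive samples are needed? We answer both.

1. The ESS is valid cumulatively under any adaptive rule (Theorem 3.1). This yields finite-sample transfer and convergence guarantees for the plain balance heuristic (Theorem 3.2 and Corollary 3.1).
2. The number of defensive samples scales as $\epsilon^{-2}$ for average accuracy and as $\epsilon^{-3}$ for accuracy at every iteration (Theorem 4.1). No method improves the second exponent (Theorem 4.2).

All proofs are in Appendix A.

## 2. Preliminaries

**Policy search.** Let $\mathcal P$ be a finite set of trajectory densities with respect to a common measure, which we omit from integrals. Let $\mathcal G$ be a finite set of functions from trajectories to the Euclidean unit ball of $\mathbb R^d$, one of which is a constant unit vector. In policy search, $p_\theta\in\mathcal P$ is the trajectory law of a policy and $g_\theta\in\mathcal G$ is the rescaled REINFORCE integrand, so that $\nabla J(\theta)=\int p_\theta g_\theta$.

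Only $\log|\mathcal P|$ and $\log|\mathcal G|$ enter our bounds, so finiteness amounts to storing $\theta$ in finite precision. The estimators use only ratios of densities. Within a task these are ratios of policies. Across tasks we assume that they are known.

**Protocol.** The source batch $\mathcal B_0$ contains $m\ge0$ independent trajectories whose fixed densities sum to $a_0$. At iteration $k\ge1$, an *optimizer* chooses $p_k\in\mathcal P$, $g_k\in\mathcal G$ and a batch size $n_k\ge1$ as an arbitrary randomized function of the past. A batch $\mathcal B_k$ of $n_k$ independent trajectories is then drawn from $p_k$. We write

$$a_k=n_kp_k,\qquad Q_k=\sum_{i=0}^k a_i,\qquad \mathcal D_k=\mathcal B_0\cup\dots\cup\mathcal B_k .$$

The total number of trajectories is at most a fixed $N\ge3$. For a run of $K$ iterations, $n=\sum_{k=1}^Kn_k$.

**Multiple importance sampling.** The balance heuristic estimates $\mu_k=\int p_kg_k$ by

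$$\widehat\mu_k=\sum_{\tau\in\mathcal D_k}w_k(\tau)g_k(\tau),\qquad w_k=\frac{p_k}{Q_k}. \tag{1}$$

We define the ESS by

$$\frac1{\mathrm{ESS}_k}=\int\frac{p_k^2}{Q_k}+\sum_{\tau\in\mathcal D_k}w_k(\tau)^2 . \tag{2}$$

The first term is the reciprocal of the Rényi-based ESS of Tirinzoni et al. (2019, Proposition A.1), and the second is its sample version. When all choices are fixed in advance, the first term equals the mean of the second and bounds the mean squared error of (1).

Throughout, $c$ denotes universal positive constants and $\epsilon,\delta\in(0,1)$. We set

$$D=d+\log(|\mathcal P||\mathcal G|),\qquad \Lambda=D+\log(N/\delta),\qquad C=\int\max_{p\in\mathcal P}p .$$

The notation $\widetilde O$ hides factors polylogarithmic in $m,C,D,1/\epsilon$ and $1/\delta$.

## 3. Bounding the Error of the Balance Heuristic

### 3.1. Cumulative Validity of the ESS

Under adaptivity, a large ESS does not certify an individual estimate.

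**Example 3.1.** Let $p$ be uniform on $[0,1]$, $g\equiv1$ and $n_k=1$. Target $p$ for $t$ iterations. At iteration $t+j$, for $j\le t$, target the uniform law on the cell of the $t^{-3}$-grid that contains the $j$-th trajectory. Then target $p$ again. All $2t$ old weights are at most $t^{-3}$, so the estimate is at most $3/t$ while the true value is $1$. Yet the ESS is of order $t$, and half of the data are on-policy.

The optimizer caused this failure by first passing through many iterations of low ESS. Our main result shows that it must always pay in this way.

**Theorem 3.1.** *Let $A=c\sqrt\Lambda\log^2N$. For every optimizer, with probability at least $1-\delta$, simultaneously for all $K$ and all $g_1,\dots,g_K\in\mathcal G$,*

$$\sum_{k=1}^Kn_k\|\widehat\mu_k-\mu_k\|\le A\sum_{k=1}^K\frac{n_k}{\sqrt{\mathrm{ESS}_k}} . \tag{3}$$

Up to the factor $A$, the right-hand side is the sum of the bounds that hold for fixed proposals. In particular, any rule that keeps $\mathrm{ESS}_k\ge\mathrm{ESS}_{\min}$ has batch-weighted average error at most $A/\sqrt{\mathrm{ESS}_{\min}}$. The proposals may be mutually singular and the batches may have size one.

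The proof exchanges the sums over iterations and trajectories, so that each trajectory is charged with its total influence on all later estimates. This influence depends on the whole future of the run. However, it is well approximated by a short list of future iterations, sampled in proportion to $n_k/\sqrt{\mathrm{ESS}_k}$. Short lists are few, so we can chain over their length.

**Remark 3.1 (The bound is observable).** The weight of the fresh batch, $\omega_k=\sum_{\tau\in\mathcal B_k}w_k(\tau)\in[0,1]$, has conditional mean $\bar\omega_k=n_k\int p_k^2/Q_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\bar\omega_k/2-\omega_k)$ is a supermartingale. By the Ville and Cauchy–Schwarz inequalities, with probability at least $1-\delta$,

$$\sum_k\frac{n_k}{\sqrt{\mathrm{ESS}_k}}\le\sum_kn_k\Big(\sum_{\tau\in\mathcal D_k}w_k(\tau)^2\Big)^{1/2}+\sqrt{2n\Big(\sum_k\omega_k+\log\tfrac1\delta\Big)} .$$

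**Remark 3.2 (The sample term in (2) is needed).** Let $p$ be uniform on $[0,1]$, $n_k=1$ and $g=\operatorname{sign}(\tau-\frac12)$. Let $p_k$ mix $p$ with mass $n^{-2}$ on the cell of the $n^{-6}$-grid that contains the previous trajectory. With high probability that trajectory receives weight close to $1$, so most errors are close to $1$. Meanwhile $\int p_k^2/Q_k=O(1/k)$.

### 3.2. The Value of the Source Tasks

For $M\ge1$, define the envelope that the sources leave *uncovered* at level $M$, and its mass:

$$\bar p_M=\max_{p\in\mathcal P}\;p\,\mathbf 1\{Q_0<Mp\},\qquad C_M=\int\bar p_M\le C .$$

**Theorem 3.2.** *Let $M\ge A^2$. For every optimizer, with probability at least $1-2\delta$, inequality (3) holds and, for all $K$,*

$$\sum_{k=1}^K\frac{n_k}{\sqrt{\mathrm{ESS}_k}}\le\frac{3n}{\sqrt M}+c\sqrt{n\big(C_M\log N+\log(e/\delta)\big)} . \tag{4}$$

Adding source trajectories can only decrease $C_M$. Relevant sources thus remove the cost of the region they cover, while irrelevant ones affect the guarantee only through $\log N$.

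**Corollary 3.1.** *Let $J$ be $\beta$-smooth on $\mathbb R^d$, with $\sup J-J(\theta_1)\le J_0$. Run $K=\lceil32\beta J_0/\epsilon^2\rceil$ updates $\theta_{k+1}=\theta_k+\eta\widehat\mu_k/\|\widehat\mu_k\|$ with $\eta=\epsilon/(8\beta)$, rounding to a cubic lattice of mesh $\eta\epsilon/(2\sqrt d)$. For a suitable constant batch size, $\frac1K\sum_k\|\nabla J(\theta_k)\|\le\epsilon$ with probability at least $1-2\delta$. The number of target trajectories is*

$$K+\widetilde O\big(d(1+C_M)/\epsilon^2\big),\qquad M=\widetilde O(d/\epsilon^2),$$

*where $\mathcal P$ consists of the reachable lattice policies and $\widetilde O$ also hides powers of $\log K$.*

With a finite action set $\mathcal A$ and horizon $T$, we have $C\le|\mathcal A|^T$ for every policy class. The rate is then $\widetilde O(\epsilon^{-2})$ with no condition on the importance weights, although the constant can be exponential in $T$.

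## 4. Counting the Defensive Samples

We now let the estimator control the sampling. At each of $K$ iterations the optimizer, which sees all past data, announces $(p_k,g_k)$. A *sampling rule* then draws any number of trajectories, possibly none, each from any of $p_1,\dots,p_k$. It finally outputs any estimate of $\mu_k$.

**Theorem 4.1.** *For every $K$, there are sampling rules with the following guarantees against every optimizer. Each guarantee holds with probability at least $1-\delta$, for some $M=\widetilde O(D/\epsilon^2)$.*

*(a) The average error is at most $\epsilon$, using $\widetilde O\big((1+C_M)D/\epsilon^2\big)$ trajectories in total.*

*(b) Every error is at most $\epsilon$, using $\widetilde O(C_MD/\epsilon^3)$ trajectories in total.*

Neither budget depends on $K$. The order $C/\epsilon^2$ in (a) is necessary, because estimating the biases of $C$ unrelated coins is a special case.

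Part (b) costs an extra factor $1/\epsilon$. One might expect to remove it, since bad iterations are rare by Theorem 3.1 and the rule can resample whenever it suspects one. This is impossible.

**Theorem 4.2.** *For every sufficiently small $\epsilon$ there is a class $\mathcal P$ of one-step policies, with $\log|\mathcal P|=O(\log^5(1/\epsilon))$, that has the following property. Let $g$ be the reward and let there be no source data. Suppose that a sampling rule has all its errors at most $\epsilon$ with probability at least $3/4$, for every $\{0,1\}$-valued reward function and every optimizer. Then, for some reward function and some fixed sequence of policies, it draws at least $10^{-5}C/\epsilon^3$ trajectories in expectation.*

For this class, $D$ and $\log C$ are polylogarithmic in $1/\epsilon$. Hence the lower bound matches (b) and exceeds (a) by a factor $1/\epsilon$, up to polylogarithmic factors in $1/\epsilon$. The cost is paid even on a non-adaptive sequence, because the rule cannot tell that sequence from an adaptive one.

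## 5. Related Works

The variance theory of the balance heuristic concerns fixed proposals (Veach & Guibas, 1995; Owen & Zhou, 2000). Its adaptive version was introduced by Cornuet et al. (2012). Marin et al. (2019) proved consistency after modifying the adaptation and letting the batches grow. Thijssen & Kappen (2018) allowed general adaptation but changed the weights. To our knowledge, Theorem 3.1 is the first finite-sample bound in terms of the realized ESS that keeps the original weights and allows arbitrary adaptation.

In policy search, variance reduction reaches $\|\nabla J\|\le\epsilon$ with $O(\epsilon^{-3})$ trajectories (Paczolay et al., 2024). The closest work is by Montenegro et al. (2026a), who obtain $\widetilde O(\epsilon^{-2})$ in this normalization. They use a power-mean estimator and assume that the importance weights have bounded variance. Their assumption and a bound on $C$ do not imply each other, and Theorem 3.1 needs neither. Montenegro et al. (2026b) give policy improvement bounds for a balance-heuristic variant of PPO.

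The mass $C$ is a trajectory-level form of the coverability coefficient of Xie et al. (2023), and the proof of Theorem 3.2 adapts their potential argument. Block et al. (2024) and Blanchard (2025) prove cumulative guarantees for online prediction under a related domination condition.

The proof of Theorem 3.1 uses Maurey's empirical method (Pisier, 1981), Dudley's chaining, the Hájek–Rényi argument, and a self-normalized inequality in the style of Delyon (2009). The predictable weights in Theorem 4.1(b) follow the idea of greedy rejection sampling (Harsha et al., 2010). The normalized-gradient step is standard (Cutkosky & Mehta, 2020). Making a query look harmless on the observed sample, as in Theorem 4.2, is a theme of adaptive data analysis (Hardt & Ullman, 2014).

## 6. Conclusion

Under adaptive reuse, the ESS controls the error of a whole run but not that of a single iterate. Control of the whole run is enough for gradient ascent. Certifying every iterate costs an additional factor $1/\epsilon$ in the worst case.

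Our upper bounds require exact likelihood ratios. Our lower bound uses an optimizer that sees the past actions, and it restricts sampling to policies already announced. We do not know whether it persists when the optimizer sees only the estimates.

## A. Proofs

We fix a $\frac12$-net $\mathcal Z$ of the unit sphere of $\mathbb R^d$ with $|\mathcal Z|\le5^d$. Then $\|x\|\le2\max_{z\in\mathcal Z}\langle z,x\rangle$ for all $x$.

### A.1. Proof of Theorem 3.1

We need two lemmas. For a sequence of real functions $H=(H_0,H_1,\dots)$, define

$$\Delta(H)=\sum_i\Big[\sum_{\tau\in\mathcal B_i}H_i(\tau)-\int a_iH_i\Big],\qquad \|H\|_*^2=\sum_i\Big[\sum_{\tau\in\mathcal B_i}H_i(\tau)^2+\int a_iH_i^2\Big].$$

Call $H$ *predictable* if each $H_i$ is $a_i$-integrable and is determined before $\mathcal B_i$ is drawn.

**Lemma A.1.** *For predictable $H$ and fixed $\lambda,t>0$, we have $\mathbb P\big(\Delta(H)>\lambda\|H\|_*^2+t/\lambda\big)\le e^{-t}$.*

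*Proof.* For all real $x$, $e^{x-x^2}\le1+x+x^2$. Hence $\mathbb E\exp(X-X^2-\mathbb EX-\mathbb EX^2)\le1$ for every integrable $X$. Applying this conditionally to $X=\lambda H_i(\tau)$, one trajectory at a time, gives $\mathbb E\exp(\lambda\Delta(H)-\lambda^2\|H\|_*^2)\le1$. Markov's inequality concludes the proof. □

**Lemma A.2.** *Let $R\ge2$, $\psi(y)=(1/y-1/R)_+$, $\alpha_k\ge0$ and $|u_k|\le1$. Let $\xi_k\ge0$ be independent, with mean $1$ and variance $\sigma_k^2$. Put $y_k=1+\sum_{l\le k}\alpha_l$ and $\tilde y_k=1+\sum_{l\le k}\xi_l\alpha_l$. Then*

$$\mathbb E\Big(\sum_ku_k\xi_k\alpha_k\psi(\tilde y_k)-\sum_ku_k\alpha_k\psi(y_k)\Big)^2\le81\log^2(2R)\,V,\qquad V=\sum_k\sigma_k^2\frac{\alpha_k^2}{y_k^2}.$$

*Proof.* Let $Z=\max_k|\tilde y_k-y_k|/y_k$ and $X_k=\sum_{l\le k}(\xi_l-1)\alpha_l/y_l$. Summation by parts gives $\tilde y_k-y_k=y_kX_k-\sum_{l\le k}\alpha_lX_{l-1}$. Thus $Z\le2\max_k|X_k|$, and Doob's inequality yields $\mathbb EZ^2\le16V$.

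Since $\alpha_k/y_k\le\log(y_k/y_{k-1})$, for every $Y\ge1$ we have

$$\sum_{k:\,y_k\le Y}\frac{\alpha_k}{y_k}\le\log Y,\qquad\text{and likewise}\qquad\sum_{k:\,\tilde y_k\le Y}\frac{\xi_k\alpha_k}{\tilde y_k}\le\log Y. \tag{5}$$

If $Z>1$, then by (5) the difference in the statement has absolute value at most $2\log R\le2Z\log R$.

If $Z\le1$, write the difference as

$$\sum_ku_k\xi_k\alpha_k\big(\psi(\tilde y_k)-\psi(y_k)\big)+X',\qquad X'=\sum_ku_k(\xi_k-1)\alpha_k\psi(y_k).$$

In this case $|\psi(\tilde y_k)-\psi(y_k)|\le(Z/\tilde y_k)\mathbf 1\{\tilde y_k\le2R\}$. By (5), the first sum is at most $Z\log(2R)$ in absolute value.

In both cases the difference is bounded by $2Z\log(2R)+|X'|$. Since $\mathbb EX'^2\le V$, the claim follows. □

**Theorem 3.1 (restated).** *With probability at least $1-\delta$, for all $K$ and all $g_1,\dots,g_K$, we have $\sum_kn_k\|\widehat\mu_k-\mu_k\|\le AS$, where $S=\sum_{k=1}^Kv_k$ and $v_k=n_k/\sqrt{\mathrm{ESS}_k}$.*

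*Proof.* Let $R=N^4$. Because $\sum_{i\le k}a_i=Q_k$,

$$v_k^2=\sum_{i\le k}\Big[\sum_{\tau\in\mathcal B_i}\frac{a_k^2}{Q_k^2}(\tau)+\int a_i\frac{a_k^2}{Q_k^2}\Big]. \tag{6}$$

We have $a_k\le Q_k$, and $\int p_k^2/Q_k\ge1/N$ by Cauchy–Schwarz. So $1/N\le v_k^2\le2N$, and $N^{-1/2}\le S\le2N^{3/2}$.

*Step 1: codes.* A *code* $\kappa$ is a list of tuples $(k,p'_k,g'_k,z'_k,n'_k,\xi_k)$ with distinct indices $k$. Here $k,n'_k,\xi_k\in\{1,\dots,N\}$ and $(p'_k,g'_k,z'_k)\in\mathcal P\times\mathcal G\times\mathcal Z$. There are at most $e^{c\ell\Lambda}$ codes of length at most $\ell$. On $\{Q_i>0\}$, put $\alpha_{i,k}=n'_kp'_k/Q_i$ and

$$G^\kappa_i=\sum_{k\in\kappa,\;k\ge i}\langle z'_k,g'_k\rangle\,\xi_k\alpha_{i,k}\;\psi\Big(1+\sum_{l\in\kappa,\;i<l\le k}\xi_l\alpha_{i,l}\Big).$$

For a fixed code, $G_i^\kappa$ depends on the run only through $Q_i$. Hence $G^\kappa$ is predictable.

*Step 2: the good event.* Consider all integers $0\le j\le\lceil\log_2N\rceil$, all pairs of codes $\kappa,\kappa'$ of length at most $12\cdot2^j$, and all powers of two $s\in[N^{-1/2},4N^{3/2}]$. Apply Lemma A.1 to $G^\kappa-G^{\kappa'}$ with $\lambda=2^j\sqrt\Lambda/(s\log N)$ and $t=c2^j\Lambda$. By a union bound, with probability at least $1-\delta/2$, all these choices satisfy

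$$\Delta(G^\kappa-G^{\kappa'})\le\frac{2^j\sqrt\Lambda}{s\log N}\|G^\kappa-G^{\kappa'}\|_*^2+cs\sqrt\Lambda\log N . \tag{7}$$

Call $\tau\in\mathcal B_i$ *heavy for $p$* if $p(\tau)>NQ_i(\tau)$. For fixed $p$, the conditional probabilities of being heavy sum to at most $\sum_i\int a_ip/(NQ_i)\le2$. The number $X$ of heavy trajectories therefore satisfies $\mathbb Ee^X\le e^{2(e-1)}$. So, with probability at least $1-\delta/2$, every $p\in\mathcal P$ has at most $c\Lambda$ heavy trajectories.

From now on, fix a run in both events, together with $K$ and $g_1,\dots,g_K$.

*Step 3: exchanging the sums.* Choose $z_k\in\mathcal Z$ with $\|\widehat\mu_k-\mu_k\|\le2\langle z_k,\widehat\mu_k-\mu_k\rangle$, and put $u_k=\langle z_k,g_k\rangle$. Since $n_k\mu_k=\sum_{i\le k}\int a_ig_ka_k/Q_k$,

$$\sum_kn_k\langle z_k,\widehat\mu_k-\mu_k\rangle=\Delta(F),\qquad F_i=\sum_{\max(i,1)\le k\le K}u_k\frac{a_k}{Q_k}.$$

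Let $G$ be the sequence given by the *full code* $\{(k,p_k,g_k,z_k,n_k,1):k\le K\}$. Then

$$G_i=\sum_ku_k\Big(\frac{a_k}{Q_k}-\frac{a_k}{RQ_i}\Big)_+,\qquad F_i-G_i=\sum_ku_k\min\Big\{\frac{a_k}{Q_k},\frac{a_k}{RQ_i}\Big\},$$

with $k$ in the same range. The contribution of a given $k$ to $|\Delta(F-G)|$ has three parts:

- The integrals contribute at most $(K+1)n_k/R\le2/N^2$.
- The trajectories that are not heavy for $p_k$ contribute at most $N\cdot N^2/R=1/N$.
- The heavy trajectories contribute at most $c\sqrt\Lambda\,v_k$, by Cauchy–Schwarz and (6).

Since $v_k\ge1/N$, we obtain $|\Delta(F-G)|\le c\sqrt\Lambda S$.

*Step 4: short codes approximate the full code.* Let $r_k$ be the smallest power of two that is at least $\max\{v_k/S,1/K\}$. Then $\sum_kr_k\le4$. Fix $j\ge0$ and put $\pi_k=\min\{1,2^jr_k\}$. Keep tuple $k$ of the full code independently with probability $\pi_k$, and give it the multiplier $\xi_k=1/\pi_k\in\{1,\dots,N\}$. Set $\xi_k=0$ for the dropped tuples. This randomness is auxiliary, as the run is fixed.

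The resulting code $\kappa$ has expected length at most $4\cdot2^j$. Each $\xi_k$ has mean $1$ and variance $\sigma_k^2\le2^{-j}S/v_k$.

Apply Lemma A.2 pointwise to the terms $k>i$ of $G_i^\kappa-G_i$. For these terms, $y_k=Q_k/Q_i$ and $\alpha_{i,k}/y_k=a_k/Q_k$. The term $k=i$ is linear in $\xi_i-1$ and has second moment at most $\sigma_i^2a_i^2/Q_i^2$. Hence, pointwise,

$$\mathbb E_\xi(G^\kappa_i-G_i)^2\le c\log^2N\sum_{\max(i,1)\le k\le K}\sigma_k^2\frac{a_k^2}{Q_k^2}.$$

Summing over the trajectories, integrating, and using (6) gives

$$\mathbb E_\xi\|G^\kappa-G\|_*^2\le c\log^2N\sum_k\sigma_k^2v_k^2\le c\,2^{-j}S^2\log^2N .$$

By Markov's inequality, applied to both the length and the distance, there is a code $\kappa_j$ of length at most $12\cdot2^j$ with

$$\|G^{\kappa_j}-G\|_*\le c\,2^{-j/2}S\log N. \tag{8}$$

*Step 5: chaining.* At $j^*=\lceil\log_2K\rceil$ all $\pi_k$ equal $1$, so $G^{\kappa_{j^*}}=G$. Let $\kappa_{-1}$ be the empty code. It also satisfies (8), because $\|G\|_*\le\sum_kv_k=S$ by (6) and the triangle inequality. Taking $s\in[S,2S]$ in (7), we get

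$$\Delta(G)=\sum_{j=0}^{j^*}\Delta(G^{\kappa_j}-G^{\kappa_{j-1}})\le c\,(j^*+1)\,S\sqrt\Lambda\log N .$$

Together with Step 3, this proves the theorem. □

### A.2. Proof of Theorem 3.2

**Theorem 3.2 (restated).** *If $M\ge A^2$, then with probability at least $1-2\delta$, (3) holds and $S\le3n/\sqrt M+c\sqrt{n(C_M\log N+\log(e/\delta))}$ for all $K$.*

*Proof.* Write $\bar p=\bar p_M$. We split both terms of (2) according to whether $Q_0\ge Mp_k$.

*Covered region.* Here $w_k\le1/M$, so this region contributes at most $(1+W_k)/M$ to $1/\mathrm{ESS}_k$, where $W_k=\sum_{\tau\in\mathcal D_k}w_k(\tau)$. Theorem 3.1, applied to the constant integrand, gives $\sum_kn_kW_k\le n+AS$.

*Uncovered region.* Here $w_k\le\min\{1,\bar p/Q_k\}\le2\bar p/(Q_k+\bar p)$. Let $\varphi_i=\log(1+\bar p/Q_i)$. Pointwise,

$$\sum_{k\ge\max(i,1)}n_kw_k^2\,\mathbf 1\{Q_0<Mp_k\}\le\frac{2\bar p}{Q_i+\bar p}+\int_{Q_i}^\infty\frac{2\bar p\,dy}{y(y+\bar p)}\le4\varphi_i .$$

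So this region contributes to $\sum_kn_k/\mathrm{ESS}_k$ at most

$$U=4\sum_i\Big[\sum_{\tau\in\mathcal B_i}\varphi_i(\tau)+\int a_i\varphi_i\Big].$$

Let $\chi(y)=\sqrt{1+\bar p/y}-1$, so that $\chi(Q_i)=e^{\varphi_i/2}-1\ge\varphi_i/2$. The function $\chi$ is decreasing and is at most $\sqrt{\bar p/y}$. For $y\ge\bar p$, it is also at most $\bar p/(y+\bar p)$. If $Q$ is the last $Q_i$ of the run, then

$$\sum_ia_i\chi(Q_i)\le\int_0^{Q}\chi(y)\,dy\le2\bar p+\bar p\log(1+Q/\bar p)\le\bar p\big(2+\log(1+N)\big)+\frac QN .$$

The integral of the right-hand side over trajectories is at most $\Gamma=C_M(2+\log(1+N))+1$. Conditioning on one trajectory at a time shows that

$$\mathbb E\exp\Big(\tfrac12\sum_i\sum_{\tau\in\mathcal B_i}\varphi_i(\tau)-\sum_i\int a_i\chi(Q_i)\Big)\le1 .$$

Thus $U\le16\Gamma+8\log(1/\delta)$ with probability at least $1-\delta$.

*Combining the two.* By Cauchy–Schwarz,

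$$S^2\le n\sum_k\frac{n_k}{\mathrm{ESS}_k}\le n\Big(\frac{2n+AS}M+U\Big).$$

Solving this quadratic inequality gives $S\le nA/M+n\sqrt{2/M}+\sqrt{nU}$. The claim follows from $A\le\sqrt M$. □

### A.3. Proof of Corollary 3.1

*Proof.* Each step has length at most $2\eta$. The iterates therefore lie in a fixed set of at most $(cK\sqrt d/\epsilon)^d$ points, and $D=\widetilde O(d)$.

Let $e_k=\|\widehat\mu_k-\nabla J(\theta_k)\|$. The update direction has inner product at least $\|\nabla J(\theta_k)\|-2e_k$ with the gradient. If $\widehat\mu_k=0$, any unit vector has this property. Rounding moves the iterate by at most $\eta\epsilon/4$, and $\|\nabla J\|\le1$. Smoothness then gives

$$J(\theta_{k+1})\ge J(\theta_k)+\eta\|\nabla J(\theta_k)\|-2\eta e_k-\eta\epsilon/4-2\beta\eta^2 .$$

Summing over $k$ yields $\frac1K\sum_k\|\nabla J(\theta_k)\|\le\frac34\epsilon+\frac2K\sum_ke_k$. Set

$$M=cA^2/\epsilon^2,\qquad n^*=\big\lceil cA^2\big(C_M\log N+\log(e/\delta)\big)/\epsilon^2\big\rceil, \tag{9}$$

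and use the batch size $\lceil n^*/K\rceil$. Since $C_M\le C$ and $A$ is polylogarithmic in $N$, we can choose $N\ge m+2n^*+K$ polynomial in the problem parameters. By (3) and (4), the average error is at most $\epsilon/8$. The number of target trajectories is at most $n^*+K$. □

### A.4. Proof of Theorem 4.1

**Theorem 4.1 (restated).** *Average error $\epsilon$ is attainable with $\widetilde O((1+C_M)D/\epsilon^2)$ trajectories, and uniform error $\epsilon$ with $\widetilde O(C_MD/\epsilon^3)$ trajectories.*

*Proof of (a).* Take $M$ and $n^*$ as in (9), with $N\ge m+2n^*$ and with $\delta/3$ in place of $\delta$. If $K\le n^*$, use (1) with batch size $\lceil n^*/K\rceil$ and apply Theorem 3.2.

If $K>n^*$, split the iterations into at most $n^*$ consecutive blocks of length at most $2K/n^*$. Within a block, let $\mathcal D$ be the current dataset and $Q$ its summed density. At iteration $k$, output the projection onto the unit ball of

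$$\sum_{\tau\in\mathcal D}\frac{p_kg_k}{Q+p_k}(\tau).$$

At the end of the block, select one of its iterations uniformly and draw one trajectory from its target.

The selected iterations form a run of the protocol of Section 2 with unit batches. At a selected iteration, the sum above differs from (1) only by the fresh term, whose norm is at most $\mathrm{ESS}_k^{-1/2}$. The selected errors therefore sum to at most $(A+1)S$.

In each block, the mean error minus the selected error is a martingale difference bounded by $2$. By Azuma's inequality, the average of all $K$ errors is at most

$$\frac2{n^*}\Big((A+1)S+c\sqrt{n^*\log(3/\delta)}\Big).$$

By (4) and (9), this is at most $\epsilon$.

*Proof of (b).* Enumerate the trajectories as $\tau_1,\tau_2,\dots$, with the sources first. Let $q_j$ be the conditional density of $\tau_j$, and put $Q^{(j)}=q_1+\dots+q_j$. Let $M=c(D+\log(1/\delta))/\epsilon^2$. For each $p\in\mathcal P$, define the predictable weights

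$$w^p_j=\frac{\min\{Mp,Q^{(j)}\}-\min\{Mp,Q^{(j-1)}\}}{Mq_j}\in[0,1/M].$$

They satisfy $\sum_{j\le t}q_jw_j^p=\min\{p,Q^{(t)}/M\}$.

For fixed $(p,g,z)$, center the sum $\sum_{j\le t}w_j^p(\tau_j)\langle z,g(\tau_j)\rangle$ by its conditional means. The result is a martingale with increments at most $2/M$ and total conditional variance at most $1/M$. By Freedman's (1975) inequality, it ever exceeds $x$ with probability at most $\exp(-Mx^2/(2+4x/3))$. A union bound shows that, with probability at least $1-\delta$, for all $t,p,g$,

$$\Big\|\sum_{j\le t}w_j^p(\tau_j)g(\tau_j)-\int\min\{p,Q^{(t)}/M\}\,g\Big\|\le\frac\epsilon8 . \tag{10}$$

Given $(p,g)$, the rule samples from $p$ while $\sum_jw_j^p(\tau_j)<1-\epsilon/2$. It then outputs $\sum_jw^p_j(\tau_j)g(\tau_j)$.

Let $\zeta=\int(p-Q^{(t)}/M)_+$, and apply (10) to the constant integrand. When the rule outputs, $\zeta\le5\epsilon/8$, so the error is below $\epsilon$. When it samples, $\zeta\ge3\epsilon/8$.

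Wherever $p>Q^{(t)}/M$, we have $p\le\bar p_M$. Each draw therefore increases $\int\min\{Q^{(t)},M\bar p_M\}$ by at least $\zeta$. This integral never exceeds $MC_M$, so there are at most $3MC_M/\epsilon$ draws. If the rule stops sampling at this number, the budget holds surely. □

### A.5. Proof of Theorem 4.2

**Theorem 4.2 (restated).** *For small $\epsilon$ there is a class with $\log|\mathcal P|=O(\log^5(1/\epsilon))$ on which every uniformly $\epsilon$-accurate rule draws, in expectation, at least $10^{-5}C/\epsilon^3$ trajectories for some fixed input.*

*Proof.* We build a random input on which a cheap rule must sometimes rely on old data for a small part of the target's support. We then show that an adaptive optimizer can make those data misleading without being detected. All asymptotics are for $\epsilon\to0$.

*Step 1: parameters.* Put $L=\lceil\log(1/\epsilon)\rceil$, $h=L^4$, $\ell=\lceil4\log_2(1/\epsilon)\rceil$ and $s=\lceil\epsilon^{-3}\rceil$. Let $f$ and $F$ be the mass and distribution functions of $\mathrm{Bin}(h,\frac12)$. Let $b$ be the least integer with $F(b)\ge10\epsilon$, and put $\rho=F(b)$. We claim that

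$$10\epsilon\le\rho\le F(b+\ell)\le11\epsilon. \tag{11}$$

Hoeffding's inequality gives $b\ge h/2-L^{5/2}$. For $j\ge h/2-2L^{5/2}$, we have $f(j+1)/f(j)=(h-j)/(j+1)\le1+O(L^{-3/2})$. So, for $j\ge b-1$, each of the $\lfloor L^{3/2}\rfloor$ masses preceding $f(j+1)$ is at least a constant times $f(j+1)$. Hence $F(j+1)\le(1+O(L^{-3/2}))F(j)$. Iterating this $\ell+1=O(L)$ times from $F(b-1)<10\epsilon$ proves (11).

*Step 2: the class.* The actions are the points $x=(x_{i,0},x_{i,1})_{i\le h}$ of $\mathbb Z_s^{2h}$. For $\sigma\in\{0,1\}^h$, call the coordinates $(i,\sigma_i)$ *fixed* and the others *free*. A *line* of type $\sigma$ is obtained from a point by adding the same $z$ to all free coordinates, as $z$ ranges over $\mathbb Z_s$.

Each line has $s$ points, and distinct lines share at most one point. The policies are the uniform distributions on lines. Thus $C=s^{2h-1}$ and $|\mathcal P|=2^hC$, so $\log|\mathcal P|=O(L^5)$. A uniformly random line contains a given point with probability $1/C$.

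A *marking* marks each (coordinate, value) pair independently with probability $\frac12$. A line is *open* if all its fixed entries are marked, which has probability $2^{-h}$. A point on an open line has *degree* $j$ if exactly $j$ of its $h$ pairs have both entries marked. Call such a point *rare* if $j\le b$ and *common* if $j>b+\ell$. We use three facts.

1. A point of degree $j$ lies on exactly $2^j$ open lines.
2. Given that a line is open, the degrees of its points are independent $\mathrm{Bin}(h,\frac12)$ variables, because these points have disjoint free entries.
3. A given point is common with probability $\sum_{j>b+\ell}f(j)2^{-j}\le2^{-b-\ell}$.

*Step 3: a non-adaptive input.* Give the points independent fair rewards in $\{0,1\}$, fixed once and for all. There are $\Phi=\lceil2^b\epsilon^{-3}\rceil$ phases, each with a fresh marking and $T=\lceil\epsilon|\mathcal P|2^{-b}\rceil$ slots. In slot $t$, a uniformly random line $P_t$ is drawn, and it is announced only if it is open. If the rule needs to know $K$, pad the sequence at the end to length $\Phi T$.

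The expected number of open slots is $\Phi T2^{-h}\ge C/\epsilon^2$. Let $\bar n$ be the expected number of draws on this input, and suppose that $\bar n<10^{-5}C/\epsilon^3$.

Call an open line *regular* if at most $22\epsilon s$ of its points are not common. By fact 2, (11) and Chernoff's bound, an open line is irregular with probability at most $e^{-\epsilon s}$. Even conditionally on a given slot being open, the probability that some open slot is irregular is at most $2^h\Phi Te^{-\epsilon s}=o(1/s)$.

*Step 4: a poorly sampled slot.* Let $Y_t$ be the set of points that are common in some phase before that of slot $t$. Let $H_1(t)$ be the number of distinct points of $P_t\setminus Y_t$ visited in those earlier phases.

A draw made in those phases from a regular line falls outside $Y_t$ with probability at most $22\epsilon$. The line $P_t$ and its openness are independent of the earlier phases, and $H_1(t)\le s$. Therefore, for every $t$,

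$$\mathbb E[H_1(t)\mid P_t\text{ open}]\le22\epsilon\bar n/C+o(1). \tag{12}$$

Let $H_2(t)$ count the draws that hit a rare point of $P_t$ between the start of its phase and the answer to slot $t$. Draws made during slot $t$ from an irregular $P_t$ are excluded from this count.

By fact 1, a draw made before slot $t$ is a rare point of an open $P_t$ with probability at most $2^b/|\mathcal P|$. A draw made during slot $t$ is counted with probability at most $\max\{22\epsilon,1/s\}=22\epsilon$. Hence

$$\sum_t\mathbb E\big[H_2(t)\mathbf 1\{P_t\text{ open}\}\big]\le\bar n\big(T2^b/|\mathcal P|+22\epsilon\big)\le24\epsilon\bar n .$$

Dividing by the expected number of open slots, we find a slot $t$ with

$$\mathbb E[H_2(t)\mid P_t\text{ open}]\le24\epsilon^3\bar n/C. \tag{13}$$

Fix this slot, and write $P=P_t$ and $Y=Y_t$. Let $\mathbb P_0$ be the law of the experiment of Step 3, conditioned on $P$ being open.

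*Step 5: an adaptive input.* Define $\mathbb P_1$ by drawing all lines, markings and rewards as under $\mathbb P_0$, with two changes.

- Before the run, set the reward to $1$ at the points of $P\setminus Y$ that are rare for the marking of the phase of $t$.
- When that phase begins, the optimizer redraws the marks of the free entries of all points of $P$ visited so far. It uses the new marking throughout the phase.

The line $P$ remains open. Conditionally on the initial randomness, this is a fixed reward function with a valid optimizer. The accuracy guarantee thus holds under both $\mathbb P_0$ and $\mathbb P_1$.

Under $\mathbb P_0$, Chebyshev's inequality shows that the mean reward on $P$ is at most $\frac12+\epsilon$ with probability $1-o(1)$.

By fact 3, $\mathbb E|P\cap Y|/s\le\Phi2^{-b-\ell}\le2\epsilon$. So $|P\cap Y|\le s/10$ with probability $1-o(1)$. Under $\mathbb P_1$, given $P$ and $Y$, the rewards on $P\setminus Y$ are independent $\mathrm{Bernoulli}(\frac{1+\rho}2)$ variables by fact 2. By (11) and Chebyshev's inequality, the mean reward on $P$ is then at least $\frac12+\frac72\epsilon$ with probability $1-o(1)$.

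Comparing the answer at slot $t$ with $\frac12+2\epsilon$ therefore distinguishes the two laws. The transcripts up to that answer have total variation distance at least $\frac12-o(1)$.

*Step 6: the transcripts are close.* We reveal an augmented transcript in four stages.

First, reveal all the lines and the markings of the earlier phases. These have the same law under $\mathbb P_0$ and $\mathbb P_1$.

Second, reveal the interaction in the earlier phases. The conditional laws differ only at the first visit to a point of $P\setminus Y$. There the reward is $\mathrm{Bernoulli}(\frac12)$ under $\mathbb P_0$ and $\mathrm{Bernoulli}(\frac{1+\rho}2)$ under $\mathbb P_1$. By the chain rule, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ up to this stage is at most $\rho^2\,\mathbb E_0H_1(t)$.

Third, reveal the marking used in the current phase. Under $\mathbb P_1$, the past depends on the original marking only through the free entries of the visited points of $P$, and these marks have been redrawn. So under both laws, given the past, the marking is uniform subject to $P$ being open.

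Fourth, reveal the interaction up to the answer at slot $t$. Under both laws, the rewards of the unvisited points are conditionally independent. They are all fair, except at the rare points of $P\setminus Y$ under $\mathbb P_1$. The two interactions can therefore be coupled until a rare point of $P$ is hit.

By Pinsker's inequality and (11)–(13), the total variation distance is at most

$$\sqrt{\tfrac12\rho^2\,\mathbb E_0H_1(t)}+\mathbb E_0H_2(t)+o(1)\le\sqrt{1331\,\epsilon^3\bar n/C}+24\,\epsilon^3\bar n/C+o(1)<\tfrac14 .$$

This contradicts Step 5, so $\bar n\ge10^{-5}C/\epsilon^3$. Since $\bar n$ is an average over fixed reward functions and fixed sequences of policies, one such pair attains the bound. □
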